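# Online learning on a budget: lower bounds exponential in the VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** An online classifier on a budget keeps at most $B$ of the examples it has seen. We show that a budget polynomial in the VC dimension does not suffice for attaining the optimal mistake bound $L$, even up to a constant factor. For every $d\ge5$ we construct a class of VC dimension at most $d$, over a countable domain, on which every deterministic algorithm with $B$ stored examples and any finite auxiliary memory makes $\Omega(2^dL/(d^2B))$ mistakes on some realizable sequence. We then study the primal-dual method on decision stumps over a sufficiently fine grid. Unless $\Omega(2^{d/2}/\sqrt d)$ examples are stored, no choice of features, complexity function and update guarantees a fixed positive average increase of the dual objective on all sequences. Moreover, every regularizer with unique minimizers needs that many support vectors on some realizable sample, so order compression schemes can require exponential size. In contrast, an algorithm that has no dual objective learns stumps with $O(d)$ stored examples and $O(L)$ mistakes.

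**Keywords** Online learning · Mistake bounds · Budget · Duality · Sample compression

## 1 Introduction

Many online classifiers represent their hypothesis by past examples. The kernel Perceptron keeps the examples on which it erred, and so does the optimal algorithm of Littlestone (1988). The primal-dual framework of Shalev-Shwartz and Singer (2007) makes this representation explicit. It attaches a dual variable to each example and measures progress by a single dual objective. The memory of such an algorithm is the number of its non-zero dual variables, and that paper closes by pointing to settings in which this number is constrained.

How small can the number of stored examples be? If the optimal mistake bound is $L$, then $L$ examples suffice. The VC dimension $d$ can be far smaller than $L$, and familiar cases suggest that it is the better guide. Binary search for a threshold keeps two examples however long it runs. The cutting plane method of Vaidya (1996) keeps $O(n)$ constraints in $\mathbb R^n$ at any precision. Floyd (1989) learned maximum classes from random examples while saving only $d$ of them at a time. In the batch setting, the belief that $O(d)$ examples always suffice became the sample compression conjecture (Floyd and Warmuth 1995).

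We show that the online counterpart of this belief fails by an exponential margin. Our first result applies to every deterministic algorithm that stores $B$ examples and finitely many additional bits, with no limit on computation. We construct classes over a countable domain and determine their trade-off between budget and mistakes up to a constant factor. On these classes, making $O(L)$ mistakes can require $B=\Omega(2^d/d^2)$. When $L$ is prescribed as well, with $d\ge8$ and $L\ge3d$, it can require
$$B=\Omega\big(d\,\min\{2^{d/4},\ \log (L/d)\}\big).$$
The same classes have batch compression schemes of size $O(d)$. The cost comes entirely from having to discard examples before the future is known.

Our second result concerns the primal-dual method itself, on decision stumps with $n$ features over a sufficiently fine finite grid. This class has VC dimension about $\log n$. With a budget below roughly $\sqrt n$, an adversary can force mistakes forever while the stored examples remain consistent with some stump. The whole sequence need not be realizable, but weak duality keeps every dual objective bounded on it. So the method cannot establish any positive rate of progress, whatever feature map and complexity function it uses.

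This has a consequence for realizable samples. For every regularizer with unique minimizers, there is a sample of about $\sqrt n$ examples, labeled by a stump, in which every example is an indispensable support vector. Order compression schemes, proposed by Darnstädt et al. (2016) as a route to the compression conjecture, therefore need size exponential in $d$. Stumps themselves do not demand this much memory: we learn them with $O(\log n)$ stored examples and a mistake bound that is optimal up to a constant.

Section 2 defines the model. Section 3 proves the trade-off for general algorithms. Section 4 treats dual ascent and regularization, and Sect. 5 gives the algorithm for stumps. We relate the results and techniques to earlier work in Sect. 6 and state what remains open in Sect. 7.

## 2 Problem setting

We write $[k]=\{1,\dots,k\}$ and take logarithms in base 2. Let $\mathcal H$ be a class of functions from a domain $\mathcal X$ to $\{+1,-1\}$. On trial $t$ an algorithm receives $x_t\in\mathcal X$, predicts $\hat y_t$, and is told the label $y_t$. A set or sequence of examples is *realizable* if some $h\in\mathcal H$ labels all of them correctly. We denote the VC dimension by $\mathrm{VC}(\mathcal H)$. The Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is the smallest worst-case number of mistakes of a deterministic algorithm on realizable sequences (Littlestone 1988).

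Let $I_t$ be the set of indices of the examples stored at the start of trial $t$. We say that these sets *obey budget $B$* if
$$I_1=\emptyset,\qquad I_{t+1}\subseteq I_t\cup\{t\},\qquad |I_t|\le B\quad\text{for all }t. \tag{1}$$
Thus a discarded example is lost unless it is presented again.

An *algorithm with budget $B$* has a finite set $\Sigma$ of auxiliary states. It predicts
$$\hat y_t=f(t,\sigma_t,T_t,x_t), \tag{2}$$
where $\sigma_t\in\Sigma$ and $T_t$ is the list of labeled examples indexed by $I_t$, in order of arrival. After the trial it deterministically chooses $\sigma_{t+1}$ and $I_{t+1}$ subject to (1). The function $f$ and the update rule are arbitrary. The auxiliary state may hold counters, fingerprints of discarded examples, or dual variables of any fixed precision.

We denote by $M_B(\mathcal H)$ the smallest worst-case number of mistakes of such an algorithm on realizable sequences, over all finite $\Sigma$. This quantity is of interest for infinite domains, since on a finite domain a large enough $\Sigma$ can encode the examples themselves.

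## 3 A trade-off between stored examples and mistakes

We build a class from $n$ simple subclasses, each of which can be learned by storing $q$ examples. The adversary arranges that the $a$'th subclass benefits only from examples that are kept for about $q2^a$ trials or longer. A small budget cannot serve all these time scales at once.

Fix integers $n,q\ge2$ and $p\ge q2^n$. A *word* is a finite sequence of positive integers, called *letters*. An instance has $n$ components,
$$x=\big((b_1,w_1),\dots,(b_n,w_n)\big),$$
where $b_a\in\{0,\dots,q-1\}$ is a *tag* and $w_a$ is a non-empty word. A hypothesis is specified by an index $a\in[n]$ and words $u=(u_0,\dots,u_{q-1})$ of total length at most $p$:
$$h_{a,u}(x)=+1\iff w_a\text{ is a prefix of }u_{b_a}.$$
We denote this class by $\mathcal H_{n,q,p}$.

**Lemma 1** *If $\mathcal H_{n,q,p}$ shatters $k$ instances, then $k\le2q+2\log n$. When $q=2$ we also have $2^k\le n(k/2+1)^2$. Furthermore, $p\le\mathrm{Ldim}(\mathcal H_{n,q,p})\le3p$.*

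The proof is in the Appendix. Note that any realizable sample can be compressed to the index $a$ and at most $q$ examples, namely the longest positive example for each tag.

**Theorem 1** *Let $n,q\ge2$ and $p\ge q2^n$. For every $B\ge1$,*
$$M_B(\mathcal H_{n,q,p})\ \ge\ \left\lfloor\frac{(n-1)(q-1)p}{2B}\right\rfloor .$$
*If $q\le B\le nq$, then also $M_B(\mathcal H_{n,q,p})\le16\,nqp/B$.*

The lower bound rests on two lemmas. On trial $t$ the adversary gives component $a$ the tag
$$b_a(t)=\lfloor t/2^{a-1}\rfloor \bmod q .$$
It gives that component a word one letter longer than any stored word with the same component and tag. The length of this word is
$$\ell_a(t)=1+\max\{\ell_a(s):\ s\in I_t,\ b_a(s)=b_a(t)\}, \tag{3}$$
where the maximum of the empty set is zero. In particular $\ell_a(t)\le t$. For a run of $m$ trials, put
$$\Lambda_{a,b}=\max\{\ell_a(t):\ t\le m,\ b_a(t)=b\}.$$
The first lemma shows that the words cannot become long in all components.

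**Lemma 2** *If $I_1,\dots,I_m$ obey budget $B$, then*
$$\sum_{a=1}^n\sum_{b=0}^{q-1}\Lambda_{a,b}\ \le\ q2^n+\frac{2Bm}{q-1}.$$

*Proof* Define the lifetime of trial $s$ by $\mu_s=|\{t\le m: s\in I_t\}|$. By (1) we have $\sum_s\mu_s\le Bm$, and $s\in I_t$ implies $\mu_s\ge t-s$. Call $s$ *$a$-long* if $\mu_s>(q-1)2^{a-1}$.

Fix $a$ and $b$. Unwinding (3) gives a chain of trials $s_1<\dots<s_{\Lambda_{a,b}}$, all with tag $b$ in component $a$, such that $s_i\in I_{s_{i+1}}$. Partition time into the blocks on which $\lfloor t/2^{a-1}\rfloor$ is constant. A block contains at most $2^{a-1}$ members of the chain. If $s_i$ and $s_{i+1}$ lie in different blocks, then at least $q-1$ complete blocks separate them, so $s_i$ is $a$-long. Hence
$$\Lambda_{a,b}\le2^{a-1}\big(1+|\{s: s\text{ is $a$-long and }b_a(s)=b\}|\big).$$
Summing over $b$ and $a$ yields
$$\sum_{a,b}\Lambda_{a,b}\le q2^n+\sum_s\ \sum_{a:\ s\text{ is $a$-long}}2^{a-1}.$$
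The inner sum consists of distinct powers of two smaller than $\mu_s/(q-1)$. It is therefore at most $2\mu_s/(q-1)$, and the claim follows. □

The second lemma neutralizes the auxiliary state. Fix an algorithm with budget $B$ and a horizon $m$. A *view* is an argument $(t,\sigma,T,x)$ of the function $f$ in (2), with $t\le m$ and with all words of length at most $m$. Two views are *similar* if one is obtained from the other by applying an increasing bijection between their sets of letters.

**Lemma 3** *There is an infinite set $Z$ of letters such that $f$ takes the same value on any two similar views whose letters belong to $Z$.*

*Proof* A view contains at most $R=(B+1)nm$ distinct letters. Call it *reduced* if its set of letters is $[r]$ for some $r\le R$. Since $\Sigma$ is finite, there are finitely many reduced views. Color each set $\{z_1<\dots<z_R\}$ by the list of values that $f$ takes on the reduced views after each letter $i$ is replaced by $z_i$.

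Ramsey's theorem (Ramsey 1930) states that for every finite coloring of the $R$-element sets of positive integers there is an infinite set $Z$ whose $R$-element subsets all have the same color. Two similar views over $Z$ arise from the same reduced view. Extend each of their sets of letters to size $R$ by adding larger members of $Z$. The extended sets have the same color, so the two views receive the same prediction. □

*Proof of Theorem 1* We start with the lower bound. Fix an algorithm, let $m=\lfloor(n-1)(q-1)p/(2B)\rfloor$, and assume $m\ge1$. Take $Z$ from Lemma 3. A *slot* is a triple $(a,b,j)$ with $a\in[n]$, $0\le b<q$ and $j\in[m]$. Assign to each slot two letters $z^{+}_{a,b,j}$ and $z^{-}_{a,b,j}$ that are consecutive members of $Z$, using disjoint pairs for different slots.

On trial $t$ we form two candidate instances, $x_t^+$ and $x_t^-$. For a sign $y$, component $a$ of $x_t^y$ has tag $b=b_a(t)$ and word
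$$\big(z^+_{a,b,1},\dots,z^+_{a,b,j-1},\,z^{y}_{a,b,j}\big),\qquad j=\ell_a(t).$$
The candidates differ only in the last letter of each component.

The example of an earlier trial $s$ contains a letter of slot $(a,b,j)$ only if $b_a(s)=b$ and $\ell_a(s)\ge j$. By (3), no stored example contains a letter from any of the $n$ slots used for the last letters. The two letters of a slot are consecutive in $Z$. Replacing one by the other in these slots therefore preserves the order of all the letters in view. Thus $(t,\sigma_t,T_t,x_t^+)$ and $(t,\sigma_t,T_t,x_t^-)$ are similar, and they receive a common prediction $\hat y$. We set $y_t=-\hat y$ and present $x_t=x_t^{y_t}$. The algorithm errs on all $m$ trials.

It remains to check that the sequence is realizable. Lemma 2 gives
$$\sum_{a,b}\Lambda_{a,b}\le p+(n-1)p=np,$$
so some $a$ satisfies $\sum_b\Lambda_{a,b}\le p$. For this $a$ let $u_b=(z^+_{a,b,1},\dots,z^+_{a,b,\Lambda_{a,b}})$. Then $h_{a,u}$ belongs to the class. In a positive example, the word of component $a$ is a prefix of the corresponding $u_b$. In a negative example, that word ends with a letter that does not occur in $u$. Hence $h_{a,u}$ labels the entire sequence correctly.

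For the upper bound we define an expert for each $a\in[n]$. For each tag $b$, expert $a$ stores the positive example with the longest word $w_a$ among those it has seen with $b_a=b$. It predicts $+1$ exactly when the new word is a prefix of the stored word with the same tag. If the target is $h_{a,u}$, then expert $a$ never errs on a negative example, and each of its errors lengthens a stored prefix of some $u_b$. It therefore makes at most $p$ errors.

Let $k=\lfloor B/q\rfloor$ and split the experts into $\lceil n/k\rceil\le4nq/B$ groups of size at most $k$. We devote a phase to each group, starting its experts afresh and predicting by their weighted majority (Littlestone and Warmuth 1994). An expert with $e\le p$ errors in the phase has weight $2^{-e}$. An expert with more errors has weight zero. The phase ends when all weights are zero, which never happens for the group containing the correct expert.

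Each mistake multiplies the total weight by at most $3/4$. If the phase has not ended after $j$ mistakes, then $2^{-p}\le k(3/4)^j$. Since $\log n\le p/8$, this gives
$$j\le\frac{p+\log n}{\log(4/3)}\le3p. \tag{4}$$
So a phase contains at most $3p+1\le4p$ mistakes, for a total of at most $16nqp/B$. The algorithm stores at most $kq\le B$ examples. The phase number, the error counts truncated at $p+1$, and the assignment of stored examples to experts form a finite auxiliary state. □

The next corollary expresses the bound in terms of the two dimensions. Its proof, a choice of parameters, is in the Appendix.

**Corollary 1** (i) *For every integer $d\ge5$ there is a class $\mathcal H$ over a countable domain, with $\mathrm{VC}(\mathcal H)\le d$ and finite Littlestone dimension $L\ge1$, such that for all $B\ge1$,*
$$M_B(\mathcal H)\ge\frac{2^d}{12(d+3)^2}\cdot\frac LB .$$
(ii) *For all integers $d\ge8$ and $L\ge3d$ there is a class $\mathcal H$ over a countable domain, with $\mathrm{VC}(\mathcal H)\le d$ and $\mathrm{Ldim}(\mathcal H)\le L$, such that for all $B\ge1$,*
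$$M_B(\mathcal H)\ge\frac{d\,\min\{2^{d/4},\log(L/d)\}}{1024}\cdot\frac LB .$$

The infinite alphabet serves only to handle all finite sets $\Sigma$ at once. The proof uses $2nqm+R$ members of $Z$ and words of length at most $m$. Once $|\Sigma|$ is bounded, the finite Ramsey theorem gives the same lower bound over a finite domain.

## 4 Analysis of dual ascent and regularization on a budget

In Sect. 3 a small budget slowed learning down. We now show that it can stop the dual objective altogether, on a very simple class. The class of *decision stumps* $\mathcal S_{n,N}$ has domain $[N]^n$ and consists of the functions
$$h_{a,\theta}(x)=+1\iff x_a\le\theta,\qquad a\in[n],\ \theta\in\{0,\dots,N\}.$$
Stumps induce at most $n(j+1)$ labelings on $j$ instances. Throughout this section we assume that
$$k\ge2,\qquad n>k^2,\qquad N\ge N_0:=2^{n^k}. \tag{5}$$
For large $d$, the choice $n=\lfloor2^d/(d+2)\rfloor$ gives $\mathrm{VC}(\mathcal S_{n,N})\le d$ and permits
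$$k=\lceil\sqrt n\,\rceil-1=\Omega\big(2^{d/2}/\sqrt d\big). \tag{6}$$

### 4.1 An adversary that is never refuted

Consider the following game. On trial $t$ the adversary presents $x_t$. A player then chooses both the label $y_t$ and the set $I_{t+1}$. The player's aim is to hold a set of examples that no stump explains.

For a single feature, the adversary can survive a trial by placing the new point between the stored positive and negative points. Each such step uses one more bit of precision, so the grid is eventually exhausted. With many features the adversary can reset the precision of a few of them at a time. The resets are scheduled by a cyclic counter.

Identify the features with $\mathbb Z_n$. For $c,c'\in\mathbb Z_n^k$, write $c\prec c'$ if $c\ne c'$ and $c'(i)=c(i)+1$ in $\mathbb Z_n$ at the first position $i$ where they differ. This relation has cycles, which is why a finite counter can keep overtaking all the stored values.

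**Lemma 4** *Suppose that the sets $I_t$ obey budget $k-1$. Then one can choose $c_t\in\mathbb Z_n^k$, knowing only $I_1,\dots,I_t$, so that $c_s\prec c_t$ for all $s\in I_t$.*

*Proof* Choose $c_1$ arbitrarily, and suppose that the claim holds on trial $t$. For $s\in I_{t+1}\setminus\{t\}$, let $i_s$ be the first position at which $c_s$ and $c_t$ differ. There are at most $k-1$ such positions, so some $i\in[k]$ is not among them. Obtain $c_{t+1}$ from $c_t$ by adding one to digit $i$, modulo $n$.

Clearly $c_t\prec c_{t+1}$. If $i_s<i$, then the first difference between $c_s$ and the counter is unchanged. If $i_s>i$, then $c_s$ agrees with $c_t$ in the first $i$ positions. Its first difference from $c_{t+1}$ is then the increment at $i$. In both cases $c_s\prec c_{t+1}$. □

**Theorem 2** *Assume (5). The adversary can choose instances $x_1,x_2,\ldots\in[N]^n$ so that the following holds against every player who obeys budget $k-1$. For every $t$, the examples indexed by $I_t\cup\{t\}$ are realizable by $\mathcal S_{n,N}$.*

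*Proof* Take the counters of Lemma 4. We say that trial $t$ *serves* feature $a$ if $a$ is not a digit of $c_t$. Define
$$r_a(t)=1+\sum_{i=1}^k\big((c_t(i)-a)\bmod n\big)\,n^{k-i},\qquad \delta_a(t)=N_0\,2^{-r_a(t)},$$
with residues taken in $\{0,\dots,n-1\}$. Since $1\le r_a(t)\le n^k$, the number $\delta_a(t)$ is an integer and $2\delta_a(t)$ divides $N_0$.

Suppose that $t$ serves $a$ and that $s\in I_t$. Let $i$ be the first position where $c_s$ and $c_t$ differ. We have $c_t(i)=c_s(i)+1$ and $c_t(i)\ne a$. Therefore
$$(c_t(i)-a)\bmod n=\big((c_s(i)-a)\bmod n\big)+1 .$$
The more significant digits agree, so $r_a(t)>r_a(s)$. We conclude that
$$2\delta_a(t)\text{ divides }\delta_a(s)\quad\text{whenever $t$ serves $a$ and }s\in I_t. \tag{7}$$

For each feature $a$ we maintain two invariants on the stored trials $s$ that serve $a$.

1. The value $x_{s,a}$ is a multiple of $\delta_a(s)$ lying strictly between $0$ and $N_0$.
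2. The values of the positive examples are smaller than those of the negative examples.

If $t$ does not serve $a$, set $x_{t,a}=1$. Otherwise, consider the stored trials that serve $a$. Let $v^-$ be the largest value of a positive example among them, or $0$ if there is none. Let $v^+$ be the smallest value of a negative example among them, or $N_0$ if there is none. Set
$$x_{t,a}=v^-+\delta_a(t).$$
The invariants and (7) show that $v^-<v^+$ and that both are multiples of $2\delta_a(t)$. Hence $v^-<x_{t,a}<v^+$. Whichever label the player chooses, both invariants hold for $I_t\cup\{t\}$, and so they hold for $I_{t+1}$.

The set $I_t\cup\{t\}$ contains at most $k$ trials, and each fails to serve at most $k$ features. As $n>k^2$, some feature is served by all of them. By the second invariant, a threshold on that feature labels all these examples correctly. □

### 4.2 Consequences for dual objectives and support vectors

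We recall the setting of Shalev-Shwartz and Singer (2007), allowing an arbitrary feature map $\phi$ into a Euclidean space. Let $\Omega$ be a set of weight vectors, let $F:\Omega\to\mathbb R$ be a complexity function with minimum zero, and let $\gamma>0$. The dual objective is
$$\mathcal D(\alpha)=\gamma\sum_i\alpha_i-G\Big(\sum_i\alpha_iy_i\phi(x_i)\Big),\qquad G(\vartheta)=\sup_{\omega\in\Omega}\ \langle\omega,\vartheta\rangle-F(\omega).$$
An algorithm starts from $\alpha^1=0$ and maintains non-negative vectors $\alpha^t$. Its analysis exhibits a constant $\lambda>0$ such that, on every sequence, the dual increases by at least $\lambda$ per mistake on average. Weak duality then bounds the number of mistakes by the primal optimum divided by $\lambda$.

We say that $(\phi,\Omega,\gamma)$ *represents* a class if each of its hypotheses $h$ has a vector $\omega_h\in\Omega$ with $h(x)\langle\omega_h,\phi(x)\rangle\ge\gamma$ for all $x$. Without a budget the method handles stumps well. With one feature per stump, its analysis of Winnow gives $\lambda=1/2$ and $O(\log(nN))$ mistakes on realizable sequences.

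**Theorem 3** *Assume (5), let $(\phi,\Omega,\gamma)$ represent $\mathcal S_{n,N}$, and put $U=\max_hF(\omega_h)$. Consider any deterministic algorithm whose supports $I_t=\{i:\alpha^t_i\ne0\}$ obey budget $k-1$. Its predictions and updates may depend on the entire history. There is an infinite sequence of examples, not necessarily realizable, on which the algorithm errs on every trial and $\mathcal D(\alpha^t)\le U$ for all $t$. In particular, the average increase of the dual over the first $M$ mistakes is at most $U/M$.*

*Proof* Play the adversary of Theorem 2 with $y_t=-\hat y_t$. For each $t$, some stump $h$ agrees with the examples in the support of $\alpha^t$. Substituting $\omega_h$ in the supremum that defines $G$ gives
$$\mathcal D(\alpha^t)\le F(\omega_h)+\sum_{i\in I_t}\alpha^t_i\big(\gamma-y_i\langle\omega_h,\phi(x_i)\rangle\big)\le U .$$
The last assertion follows because $\mathcal D(0)=0$. □

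We next turn to regularized solutions of realizable samples, where no online restriction appears in the statement. Let $\Omega$ be any set, together with a relation specifying which labeled examples each $\omega\in\Omega$ *satisfies*. We require only that no $\omega$ satisfies both $(x,+1)$ and $(x,-1)$. We call $F:\Omega\to\mathbb R$ a *regularizer with unique minimizers* if, for every realizable sample $S$, it has a unique minimizer $\omega(S)$ among the elements that satisfy all of $S$.

**Theorem 4** *Assume (5). For every regularizer with unique minimizers for $\mathcal S_{n,N}$, there is a realizable sample $S$ of $k$ examples such that, for every $z\in S$, the solution $\omega(S\setminus\{z\})$ does not satisfy $z$. Consequently, no proper subset of $S$ has the same solution as $S$.*

*Proof* Suppose that there is no such sample. We construct a player for the game of Theorem 2. Holding a realizable sample $T$ with $|T|\le k-1$, the player chooses $y_t$ so that $\omega(T)$ does not satisfy $(x_t,y_t)$. The sample $S=T\cup\{(x_t,y_t)\}$ is realizable by Theorem 2. Its solution satisfies $T$ and differs from $\omega(T)$. By uniqueness, $F(\omega(S))>F(\omega(T))$.

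If $|S|<k$, the player keeps $S$. If $|S|=k$, our supposition gives an example $z\in S$ that is satisfied by $\omega(S\setminus\{z\})$. Then $\omega(S\setminus\{z\})=\omega(S)$, and the player keeps $S\setminus\{z\}$. The value $F(\omega(T))$ thus increases strictly on every trial. This is impossible, since there are only finitely many samples.

For the last assertion, suppose that $S'\subseteq S\setminus\{z\}$ and $\omega(S')=\omega(S)$. This element satisfies $S\setminus\{z\}$ and minimizes $F$ over a larger feasible set, so it equals $\omega(S\setminus\{z\})$. But it also satisfies $z$, a contradiction. □

*Example 1* (Support vectors) Let $\omega$ satisfy $(x,y)$ when $y\langle\omega,\phi(x)\rangle\ge\gamma$. Then $\omega(S)$ is the hard-margin version of Follow-the-Regularized-Leader. For every representation of stumps and every $F$ with unique minimizers, some sample needs $k$ support vectors. Conversely, stumps are halfspaces in the features $(x,1)\in\mathbb R^{n+1}$, where the Euclidean hard-margin solution is determined by at most $n+1$ examples. On sufficiently fine grids, the best worst-case number of support vectors therefore lies between $\sqrt n-1$ and $n+1$. Since the VC dimension $d$ of stumps is $\Theta(\log n)$, this number is $2^{\Theta(d)}$.

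*Example 2* (Order compression) Fix an ordered list of classifiers that contains the class and possibly other functions. An order compression scheme (Darnstädt et al. 2016) represents a sample by a smallest subsample that has the same first consistent classifier. Take $F$ to be the position in the list. Theorem 4 and (6) give finite classes of VC dimension at most $d$ for which every such scheme has size $\Omega(2^{d/2}/\sqrt d)$. On the sample of Theorem 4, the first-consistent rule fails all $k$ leave-one-out tests. The one-inclusion rule of Haussler et al. (1994) fails at most $d$ of them on any realizable sample.

## 5 Learning decision stumps without a dual objective

We now learn stumps with exponentially fewer stored examples than Sect. 4 requires. The algorithm, given in Fig. 1, works in epochs. It stores the mistakes $P$ of the previous epoch and the mistakes $Q$ of the current one. Its only auxiliary information is the length of $P$.

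For a sample $S$, let $V_a(S)$ be the set of thresholds $\theta$ for which $h_{a,\theta}$ is consistent with $S$. This set is an interval of integers. For a non-empty interval $V=\{l,\dots,r\}$ define the grid
$$\Gamma(V)=\{\,l+\lfloor i(r-l)/n\rfloor:\ i=0,\dots,n\,\},$$
and let $\Gamma(\emptyset)=\emptyset$. The experts of an epoch are
$$E(P)=\{h_{a,\theta}:\ a\in[n],\ \theta\in\Gamma(V_a(P))\}.$$

> INITIALIZE: $P=Q=\emptyset$
>
> **For** $t=1,2,\dots$
>
> 1. Predict by a majority vote of the experts in $E(P)$ that are consistent with $Q$.
> 2. If the prediction is wrong, append $(x_t,y_t)$ to $Q$.
> 3. If no expert in $E(P)$ is consistent with $Q$, end the epoch: set $P\leftarrow Q$ and $Q\leftarrow\emptyset$.

**Fig. 1** An algorithm for decision stumps that remembers two epochs

**Theorem 5** *Let $n,N\ge2$. On every sequence realizable by $\mathcal S_{n,N}$, the algorithm of Fig. 1 stores at most $4\log n+4$ examples and makes at most $4\log(n(N+1))$ mistakes.*

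*Proof* Let $h_{a,\theta}$ be the target. Since $\theta\in V_a(P)$, every epoch starts with at least one expert. It starts with at most $n(n+1)\le2n^2$ experts, and each mistake eliminates at least half of the survivors. An epoch therefore contains at most $2\log n+2\le4\log n$ mistakes. This proves the bound on storage.

Suppose that an epoch ends, and write $V_a(P)=\{l,\dots,r\}$. The interval $V_a(Q)$ contains $\theta$, which lies in $V_a(P)$. It contains no point of $\Gamma(V_a(P))$, and this grid includes both $l$ and $r$. Hence $V_a(Q)$ lies strictly between two consecutive grid points, and
$$|V_a(Q)|\le\lceil(r-l)/n\rceil-1<|V_a(P)|/n .$$
Initially $|V_a(P)|=N+1$, and this interval never becomes empty. So at most $\log(N+1)/\log n$ epochs are completed. Counting the unfinished epoch as well gives the mistake bound. □

The mistake bound is optimal up to a constant. Binary search forces $\lfloor\log(N+1)\rfloor$ mistakes, and stumps shatter $\lfloor\log n\rfloor$ points of $\{1,2\}^n$.

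The proof measures progress by $|V_a(P)|$ for the feature $a$ of the target. The intervals of the other features may vanish and later reappear. Theorem 3 shows that, under (5) and with budget below $k$, no dual objective that is common to all competitors can take the place of this measure.

## 6 Relation to earlier work

Without a memory constraint, regularization loses little. Srebro et al. (2011) showed that mirror descent is nearly optimal for online linear problems over symmetric convex sets, and Gatmiry et al. (2024) obtained the optimal asymptotic rate up to a constant. Theorems 3–5 show that this universality does not extend to the number of stored examples. Shalev-Shwartz and Singer (2007, Sect. 6) recover classical competitor-dependent analyses by letting the primal problem depend on the competitor. Theorem 3 concerns their main construction, in which it does not.

Budget algorithms have been studied mostly for kernel classifiers (Cavallanti et al. 2007; Dekel et al. 2008; Liao et al. 2023). In Hilbert space, the largest set shattered with margin $\gamma$ and the optimal mistake bound are both of order $1/\gamma^2$. That setting therefore cannot tell which of the two governs the budget. Memory lower bounds for prediction with experts, such as those of Srinivas et al. (2022), count bits. In our model a single stored example reveals the prediction of every hypothesis on it, and finitely many bits are free. This is closer to the model used by Cormode and Veselý (2020) for quantile summaries.

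Moran and Yehudayoff (2016) proved that every class has a batch compression scheme of size $2^{O(d)}$. The closest negative result we know is that of Chase et al. (2024), who showed that embedding a class in an extremal class can increase its VC dimension exponentially. Darnstädt et al. (2016) obtained order compression schemes of size $d$ for maximum classes, intersection-closed classes, Dudley classes and classes of VC dimension one. We are not aware of an earlier lower bound superlinear in $d$, either for order compression with an arbitrary list of classifiers or for the budget needed to attain the optimal mistake bound.

Several of our tools are borrowed. The use of Ramsey's theorem to make an algorithm depend only on order patterns goes back to Yao (1981), and appears in learning theory in Alon et al. (2019). The summation over time scales in Lemma 2 follows the spirit of the information transfer argument of Pătraşcu and Demaine (2006). The experts of Sect. 3 run the closure algorithm (Helmbold et al. 1990), and each epoch of Sect. 5 runs the halving algorithm (Littlestone 1988). The orders defined by $r_a$ in Sect. 4 are lexicographic powers of the classical Condorcet cycle.

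## 7 Discussion

We showed that attaining the optimal mistake bound can require a number of stored examples exponential in the VC dimension. For dual ascent and for regularized solutions, an exponential requirement arises already on decision stumps, where another algorithm avoids it.

The results have limits. In Corollary 1(i) the Littlestone dimension is doubly exponential in $d$, so the required budget is of order $\log L$. We do not show that the budget must be unbounded for fixed $d$, and $2^{O(d)}$ examples may always suffice. Theorem 1 does not address randomized algorithms against an oblivious adversary. Theorem 3 rules out an analysis through the dual objective; it is not a lower bound on mistakes for realizable sequences. Both of our classes have small unrestricted compression schemes, so neither is a counterexample to the sample compression conjecture. Finally, the exact number of support vectors needed for stumps, between $\sqrt n-1$ and $n+1$, remains open.

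## Appendix: Technical proofs

*Proof of Lemma 1* Fix $k$ instances and an index $a$. Let $k_b$ be the number of instances with tag $b$ in component $a$. Their labels under $h_{a,u}$ are determined by the longest of their words that is a prefix of $u_b$, or by the absence of such a word. They therefore receive at most $k_b+1$ labelings. If the $k$ instances are shattered, then
$$2^k\le n\prod_{b=0}^{q-1}(k_b+1).$$
The inequality $j+1\le2^{1+j/2}$ gives $2^k\le n2^{q+k/2}$, which is the first claim. For $q=2$ the product is at most $(k/2+1)^2$.

The algorithm in the proof of Theorem 1 with $B=nq$ has a single phase, which never ends. Inequality (4) then gives $\mathrm{Ldim}\le3p$.

For the lower bound, maintain a word $w$, initially empty. On each of $p$ trials, present an instance whose first component has tag $0$ and consists of $w$ followed by a letter not used before. Choose the label opposite to the prediction, and append the new letter to $w$ if the label is positive. The final word has length at most $p$. The hypothesis with $a=1$, $u_0=w$ and all other words empty is consistent with the sequence. □

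*Proof of Corollary 1* Let $z=(n-1)(q-1)p/(2B)$. Since $M_B\ge\mathrm{Ldim}\ge1$, Theorem 1 gives $M_B\ge\max\{1,\lfloor z\rfloor\}\ge z/2$.

For (i), take $q=2$, $n=\lfloor2^{d+2}/(d+3)^2\rfloor\ge2$ and $p=2^{n+1}$. If $d+1$ instances were shattered, Lemma 1 would give $2^{d+1}\le n(d+3)^2/4\le2^d$. Thus the VC dimension is at most $d$. The bound follows from $n-1\ge2^d/(d+3)^2$ and $p\ge L/3$.

For (ii), take
$$q=\lfloor d/4\rfloor,\qquad p=\lfloor L/3\rfloor,\qquad n=\big\lfloor\min\{2^{d/4},\log(p/q)\}\big\rfloor .$$
We have $q\ge2$, $p\ge\max\{d,L/4\}$ and $p/q\ge\max\{4,L/d\}$. Hence $n\ge2$ and $p\ge q2^n$. By Lemma 1, the VC dimension is at most $d$ and the Littlestone dimension is at most $L$. The bound follows from $q-1\ge d/16$, $p\ge L/4$ and $n-1\ge\frac14\min\{2^{d/4},\log(L/d)\}$. □
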